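# A Direct Proof of the Anthonisse–Tijms Criterion for White's Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Anthonisse and Tijms showed that a dynamic programming model with finitely many states and actions satisfies White's condition under two assumptions. Every stationary policy has a single recurrent class containing a fixed state $r$, and every action in $r$ keeps the system there with positive probability. We give a short direct proof, which evaluates one inequality along a shortest path and needs no decomposition of the state space. The constants it yields cannot be improved in general.

KEY WORDS & PHRASES: Dynamic programming, White's condition, products of stochastic matrices, shortest path.

## 1. INTRODUCTION

We work with a Markov decision model on the states $1,\ldots,N$. State $i$ has a finite nonempty action set $A(i)$, and action $a\in A(i)$ moves the system to state $j$ with probability $q(j|i,a)$. Let $F=A(1)\times\cdots\times A(N)$ be the set of stationary policies. For $f\in F$, let $P(f)$ be the matrix with entries $[P(f)]_{ij}=q(j|i,f(i))$. Our subject is the following property of the model.

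**WHITE'S CONDITION.** For some state $r$, integer $\nu\ge1$ and real $\alpha>0$,

$$[P(f_1)\cdots P(f_\nu)]_{ir}\ge\alpha\qquad\text{for every state } i \text{ and all } f_1,\ldots,f_\nu\in F.$$

WHITE [5] used this condition to prove that the relative values in undiscounted value iteration converge. It involves products of different matrices, so one would like a criterion that looks at a single stationary policy at a time. ANTHONISSE and TIJMS [1] found such a criterion, which is the theorem of Section 2.

Their proof has four steps. It builds layers of states recursively, working backwards from $r$. It shows by contradiction that the construction cannot stall, since some stationary policy would then have a closed set avoiding $r$. It concludes by counting that the layers cover all states. Finally, it descends through the layers to $r$. The same layers occur in the work of LI, GUO and GUO [4, Section IV] on minimal reaching probabilities. One can compress the argument by treating the union of the layers at once, but the contradiction from a closed set remains and the bound on $\nu$ is lost.

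The closest earlier arguments known to us work forwards from the initial state; we describe them from memory. FEDERGRUEN, SCHWEITZER and TIJMS [2] treat unichain models whose matrices have positive diagonals, by showing that sets of reachable states must keep growing. KALLENBERG [3, Section 3.2] uses a similar growth argument for transient models. To rule out a stall, he forms the stationary policy that takes in each state the action prescribed at the first time that state can be occupied. We use this same policy and claim no credit for it.

The purpose of this note is to show that the growth argument is unnecessary. Along any transition of that policy, the first possible time of occupation rises by at most one. This is the familiar inequality for distance labels in a graph, and applying it along one path to $r$ proves the theorem. No layers, closed sets or argument by contradiction are needed.

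## 2. RESULTS

White's condition is trivial for $N=1$, so let $N\ge2$. Let $\delta$ be the smallest of the positive numbers $q(j|i,a)$. A *path* of $P(f)$ is a sequence of states in which each step $j\to k$ has $[P(f)]_{jk}>0$.

**THEOREM** (Anthonisse and Tijms). *Let $r$ be a state with the following properties.*

*(a) For every $f\in F$, the matrix $P(f)$ has exactly one recurrent class, and this class contains $r$.*

*(b) $q(r|r,a)>0$ for every $a\in A(r)$.*

*Then White's condition holds for $r$, with $\nu=N-1$ and $\alpha=\delta^{N-1}$.*

**PROOF.** Fix a state $i$ and an infinite sequence $f_1,f_2,\ldots$ in $F$. Put $p_t(j)=[P(f_1)\cdots P(f_t)]_{ij}$, the empty product being the identity. For all $t\ge0$ and all states $j,k$,

$$p_{t+1}(k)\ \ge\ p_t(j)\,q(k|j,f_{t+1}(j)).\tag{1}$$

Let $\tau(j)$ be the least $t\ge0$ with $p_t(j)>0$, or $\infty$ if there is none. Define $f\in F$ by

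$$f(j)=f_{\tau(j)+1}(j),$$

choosing $f(j)$ arbitrarily when $\tau(j)=\infty$. Then

$$\tau(k)\le\tau(j)+1\qquad\text{whenever } [P(f)]_{jk}>0.\tag{2}$$

Indeed, this is trivial if $\tau(j)=\infty$, and otherwise it follows from (1) with $t=\tau(j)$.

In a finite chain every state leads to a recurrent class, so by (a) there is a path of $P(f)$ from $i$ to $r$. A shortest one has at most $N-1$ steps. Since $\tau(i)=0$, applying (2) along it gives $\tau(r)\le N-1$.

By (b) and (1) with $j=k=r$, we have $p_t(r)>0$ for all $t\ge\tau(r)$, and in particular $p_{N-1}(r)>0$. This number is a sum of products of $N-1$ transition probabilities, so it is at least $\delta^{N-1}$. $\square$

We close with an example showing that the constants are best possible in general. Let $0<\delta\le\frac12$, give each state a single action, and let the only transition matrix $P$ have the nonzero entries

$$P_{11}=1,\qquad P_{j,j-1}=\delta,\qquad P_{jj}=1-\delta\qquad(2\le j\le N).$$

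Assumptions (a) and (b) hold with $r=1$. As state 1 is absorbing, no other state can serve in White's condition. The only way from $N$ to $1$ in at most $N-1$ steps is to move down at every step, so

$$[P^t]_{N1}=0\quad\text{for } t<N-1,\qquad\qquad [P^{N-1}]_{N1}=\delta^{N-1}.$$

Thus $\nu$ cannot be taken smaller than $N-1$, and for $\nu=N-1$ the number $\alpha$ cannot be taken larger than $\delta^{N-1}$.
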